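# What Delay Buys: A Square-Root Law for the Exploration Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed exploration (DEXR) lets a bonus-free exploitation policy act before an optimistic exploration policy takes over. It is reported to tolerate exploration factors $\beta$ that are far too large, but its theory fixes $\beta$ at a tuned value. We determine how the regret of the acting agent depends on $\beta$ in linear MDPs with dimension $d$, horizon $H$ and $K$ episodes. Optimistic value iteration alone has worst-case regret linear in $\beta$. Annealing the truncation probability, by a rule that never reads $\beta$, reduces this dependence to $\sqrt\beta$. With an additional reward-free policy and polynomially large $K$, the regret is
$$\tilde O\big(\min\{d^{3/4}H^{3/2}\sqrt{\beta K},\ d^{2/3}H^{5/3}K^{2/3}\}\big)$$
for every $\beta$ above $\tilde O(H\sqrt d)$. We prove a lower bound, matching in all four parameters, for every rule that passes control among these policies.

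## 1 Introduction

Reinforcement learning (RL) agents are commonly made to explore by adding a novelty bonus to the reward. The bonus is multiplied by an *exploration factor* $\beta$, whose correct scale is seldom known. A factor that is too small can stop learning, so it is tempting to choose a large one. The standard guarantee for optimistic value iteration, $\tilde O(\beta H\sqrt{dK})$ (Jin et al., 2020), charges for this caution in full.

DEXR (Anonymous) addresses the problem with two policies and one replay buffer. An exploitation policy starts each episode, and at every step it yields to an exploration policy with *truncation probability* $p$. In experiments, the method survives a change of $\beta$ by four orders of magnitude.

The accompanying theorem does not address this robustness. It assumes a tuned $\beta$, it concerns the exploitation policy rather than the agent that acts, and its bound is best at $p=1$, with no delay. We therefore ask: *If the exploration factor is too large, **how much of the resulting regret can delay remove?***

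**Our contributions** Delay reduces the penalty to its square root, and no further.

- We give an annealing rule for $p$ under which a factor that is $\rho$ times too large multiplies the regret bound by $\sqrt\rho$ instead of $\rho$. This holds for DEXR's two policies with geometric truncation.
- With a third, reward-free policy, we obtain the rate in the abstract. No handover rule improves on it by more than a logarithm, even one that knows the MDP.
- Interpolating the two policies' scores undoes an oversized factor in bandits. We show that it cannot beat $\sqrt\beta$ once $H\ge4$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithm, Section 5 the results, and Section 6 their limits. Proofs are in the appendix.

## 2 Related Works

Separate exploration and exploitation policies appear in Schäfer et al. (2021), Whitney et al. (2021), Laroche & Tachet des Combes (2021) and Chen et al. (2022). DEXR adds the random handover within an episode and states a sample complexity of $\tilde O(d^3H^4/(p\epsilon^2))$. We do not rely on that analysis. The induction in its Lemma B.11 has a gap, since $\check Q\le Q^\pi$ does not imply $\max_a\check Q\le V^\pi$.

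In bandits, Vaswani et al. (2020) toss a coin between the greedy and UCB actions, and Jin et al. (2023) mix greedy estimates into Thompson sampling. Both obtain near-optimal regret with a calibrated explorer. Our annealing rule is in the spirit of regret balancing (Pacchiano et al., 2020), although our exploitation policy has no guarantee on its own. We know of no earlier $\sqrt K$ regret bound for such a pair of policies that is sublinear in $\beta$.

When the confidence radius can be chosen freely, variance-weighted algorithms attain the minimax leading term $\tilde O(d\sqrt{H^3K})$ (He et al., 2023; Agarwal et al., 2023; Zhao et al., 2026). We study a factor that is given rather than chosen.

Our third policy adapts ideas from that literature. Separating $V^\star$ from a small residual goes back to Azar et al. (2017). Agarwal et al. (2023) switch mid-episode to a more optimistic policy, and Li et al. (2026) bound all future residuals by a reward-free uncertainty envelope. We use these ideas only to sharpen the dependence on $d$.

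## 3 Preliminaries

We consider an episodic MDP $(\mathcal S,\mathcal A,H,r,\mathbb P)$. The action set is finite and ordered, and ties go to the earliest action. Initial states may depend on the past. Write $\mathbb T_hv=r_h+\mathbb P_hv$, let $V^\star,Q^\star$ be the optimal values, and let $[x]_0^t$ denote clipping to $[0,t]$. Put $\iota=\log(3dHK)$. The symbol $\lesssim$ hides absolute constants.

**Assumption 3.1** (Linear MDP; Jin et al., 2020). *For a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$,*
$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1].$$
*Moreover $\|\theta_h\|\le\sqrt d$, and $\|\int v\,d\mu_h\|\le\sqrt d$ whenever $|v|\le1$.*

Regret counts every action, whichever policy chose it:
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^\star(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k)\Big].$$

Each stored transition has a feature $\phi_h^i=\phi(s_h^i,a_h^i)$ and a weight $\omega_h^i\in(0,1]$. The covariance, width and ridge backup are
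$$\Lambda_h^k=I+\sum_{i<k}\omega_h^i\phi_h^i(\phi_h^i)^\top,\qquad b_h^k=\|\phi\|_{(\Lambda_h^k)^{-1}},\qquad P_h^kv=\phi^\top(\Lambda_h^k)^{-1}\sum_{i<k}\omega_h^i\phi_h^i\,v(s_{h+1}^i).$$
The backup $T_h^kv$ is defined in the same way, with the observed reward added to each target.

## 4 Annealed Delayed Exploration

Fix a radius $\kappa\ge1$ and put
$$M=\frac{\beta}{2\kappa},\qquad \rho=\frac MH.$$
Our guarantees start at $\beta=2\kappa H$, so $\rho$ measures how oversized $\beta$ is.

Before each episode we run three backward recursions, starting from zero at step $H+1$. We omit the index $k$.
$$\begin{aligned}
q_h&=T_hV_{h+1},& Q_h&=[q_h]_0^{H-h+1},\quad V_h=\max_aQ_h,\\
\hat q_h&=T_h\hat V_{h+1}+\beta b_h,& \hat V_h&=[\max_a\hat q_h]_0^M,\\
z_h&=P_hZ_{h+1}+2\kappa b_h,& Z_h&=[\max_az_h]_0^1.
\end{aligned}$$
The *exploiter*, the *explorer* and the *scout* are greedy for $q$, $\hat q$ and $z$, respectively. The scout is the explorer with the task reward removed.

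The delay $L$ is either *geometric*, with $\Pr(L=l)=p(1-p)^l$ as in DEXR, or *two-point*, with $L=0$ with probability $p$ and $L=H$ otherwise.

**Algorithm 1** Annealed DEXR

Set $\Gamma=\kappa H^2\sqrt{d\iota K}$ and $u_1=1$. For $k=1,\dots,K$:

1. Compute the policies and observe $s_1^k$.
2. Draw $L_k$ with truncation probability $p_k=u_k^{-2}$.
3. At each step $h$, act as follows.
   - If the scout is enabled and $Z_{h'}(s_{h'}^k)>1/(3d)$ for some $h'\le h$, follow the scout and store the transition with weight $1/d$.
   - Otherwise follow the exploiter if $h\le L_k$ and the explorer if $h>L_k$. Store the transition with weight $1$.
4. Let $c_k$ be the sum of $V_h(s_h^k)-Q_h(s_h^k,a_h^k)$ over the explorer's steps. Set $u_{k+1}=u_k+c_k/\Gamma$.

**Design Choice: Let the exploiter price exploration** Exploring in a fraction $p$ of the episodes costs about $\rho\Gamma\sqrt p$. The exploiter's remaining errors cost about $\Gamma/\sqrt p$. The first cost is estimated by $\sum c_k$, and step 4 keeps this estimate level with the second cost. The two balance at $p\approx1/\rho$, which the rule reaches without knowing $\rho$.

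**Design Choice: Let the clip grow with $\beta$** The linear version of DEXR clips the explorer at $H$, whereas we clip at $\rho H$. The explorer then exaggerates whatever the exploiter overlooks by a factor of at least $\rho$ (Lemma A.1). This is why the exploiter's errors do not grow with $\beta$.

## 5 Results

Define
$$\chi=\min\Big\{\frac{\beta}{H\sqrt d},\Big(\frac{K}{d^2H^2}\Big)^{1/3}\Big\},$$
$$R(\beta)=dH^2\sqrt{\chi K}=\min\big\{d^{3/4}H^{3/2}\sqrt{\beta K},\ d^{2/3}H^{5/3}K^{2/3}\big\}.$$
Below, $C$ is a sufficiently large absolute constant.

### 5.1 Upper Bounds

**Theorem 5.1** (Two policies). *Disable the scout and let $\kappa=Cd\sqrt\iota$. For every $K$ and every $\beta\ge2\kappa H$, Algorithm 1 has regret $\tilde O(dH^{3/2}\sqrt{\beta K})$ with two-point delays and $\tilde O(dH^{7/4}\sqrt{\beta K})$ with geometric delays. The hidden logarithms do not involve $\beta$.*

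**Theorem 5.2** (Sharp rate). *Enable the scout, use two-point delays and let $\kappa=C\sqrt{d\iota}$. If $\beta\ge2\kappa H$ and $K\ge\chi d^8H^2\iota^2$, then*
$$\mathrm{Reg}(K)\lesssim\iota\,R(\beta).$$
*The condition on $K$ holds for all $\beta$ once $K\ge d^{11}H^2\iota^3$.*

### 5.2 Lower Bounds

A *handover rule* selects, at every step, one of the three policies and a weight in $(0,1]$. A *blending rule* uses unit weights and, at every step, selects $\alpha\in[0,1]$ and acts greedily for $(1-\alpha)q_h+\alpha\hat q_h$. Both kinds of rule may be randomized and may depend on the whole history and on the true MDP.

**Theorem 5.3.** *Let $d\ge20$, $H\ge2$, $K\ge d^2H^2$, $\kappa\ge1$ and $\beta\ge H\sqrt d$. Each statement below holds on some linear MDP with a fixed initial state.*

*(a) Every handover rule has regret $\Omega(R(\beta))$.*

*(b) The explorer acting alone, with unit weights, has regret $\Omega(\min\{\beta H\sqrt{dK},HK\})$.*

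*(c) If also $d\ge100$, $H\ge4$ and $K\ge9\kappa^2dH^2\chi$, every blending rule has regret $\Omega(R(\beta)/H)$.*

Part (a) matches Theorem 5.2 up to one logarithm. Part (b) includes ordinary LSVI-UCB, by taking $\kappa=\beta/(2H)$. Its linear dependence on $\beta$ is therefore real, and delay strictly improves on it.

For part (c), compare the case $H=1$. There the blend with $\alpha=1/\rho$ is exactly UCB with factor $2\kappa$, and $\beta$ disappears. With several steps, the explorer's value of a state reflects its own costly plans, and rescaling that value does not remove them.

## 6 Conclusion & Discussion

Delay turns the cost of an oversized exploration factor from linear into square-root, and no handover rule does better. Two-point delays already attain the optimum. Thus, in the worst case, the gain in $\beta$ comes from how seldom the explorer is called.

The lower bounds concern these ridge-regression policies, with regularization $1$ and ordered ties, and are not minimax bounds over all algorithms. At the smallest admissible $\beta$, our rate is a factor $\sqrt H$ above that of tuned variance-weighted methods. We have not settled whether the scout is needed for the exponent $d^{3/4}$, or whether geometric delays must lose the factor $H^{1/4}$.

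## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

Anonymous. DEXR: A unified approach towards environment agnostic exploration. Manuscript.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

E. Chen, Z.-W. Hong, J. Pajarinen, and P. Agrawal. Redeeming intrinsic rewards via constrained optimization. *NeurIPS*, 2022.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

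T. Jin, X. Yang, X. Xiao, and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.

R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

X. Li, Q. Di, Q. Zhao, and Q. Gu. Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316, 2026.

A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.

L. Schäfer, F. Christianos, J. Hanna, and S. V. Albrecht. Decoupling exploration and exploitation in reinforcement learning. *ICML Workshop on Unsupervised RL*, 2021.

S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020.

W. F. Whitney et al. Decoupled exploration and exploitation policies for sample-efficient reinforcement learning. arXiv:2101.09458, 2021.

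Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

## A Proof of Theorems 5.1 and 5.2

Here $\rho\ge1$. Call an episode *accurate* if, for all $h$ and all state-action pairs,
$$|q_h-\mathbb T_hV_{h+1}|\le\kappa Hb_h,\qquad \kappa Mb_h\le\hat q_h-\mathbb T_h\hat V_{h+1}\le3\kappa Mb_h.\tag{1}$$
Since $\mathbb T_hV_{h+1}\in[0,H-h+1]$, the first bound then also holds for $Q_h$.

### A.1 One episode

**Lemma A.1.** *In an accurate episode, $\hat V_h\ge V_h$ and $V_h^\star-V_h\le(\hat V_h-V_h)/\rho$.*

*Proof.* We use backward induction. First,
$$\hat q_h\ge\mathbb T_hV_{h+1}+\kappa Hb_h\ge Q_h\ge0.$$
Together with $M\ge H$, this gives $\hat V_h\ge V_h$.

The second claim says that $\bar V_h:=(1-1/\rho)V_h+\hat V_h/\rho$ is at least $V_h^\star$. If $\hat V_h(s)=M$, then $\bar V_h(s)\ge H$. Otherwise, at $s$ and any action,
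$$\bar V_h\ge(1-1/\rho)Q_h+\hat q_h/\rho\ge\mathbb T_h\bar V_{h+1}-\kappa Hb_h+\kappa Mb_h/\rho=\mathbb T_h\bar V_{h+1}\ge Q_h^\star.\qquad\square$$

Let $\mathbb E_k$ condition on the history just before $L_k$ is drawn. Let $S_k$ indicate that the scout acts in episode $k$. Let $W_k$ be the sum of $b_h^k(s_h^k,a_h^k)$ over the non-scout steps. Put
$$Y_k=4\kappa HW_k+HS_k,\qquad I_k=\mathbf 1\{L_k=0\},\qquad J_k=\mathbf 1\{L_k<H\}.$$

**Lemma A.2.** *If episode $k$ is accurate, then*
$$(V_1^\star-V_1)(s_1^k)\le u_k^2\,\mathbb E_k[I_kY_k],\qquad \mathbb E_kc_k\le\rho\,\mathbb E_k[J_kY_k],\tag{2}$$
$$V_1(s_1^k)-\mathbb E_k\sum_hr_h\le\mathbb E_k[c_k+Y_k],\qquad \mathbb E_kc_k\le\mathbb E_k[J_k(H+\kappa HW_k)].\tag{3}$$

*Proof.* Condition also on $L_k$. Let $\tau$ be the first scout step, or $H+1$ if there is none, and let $\sigma=\min\{L_k+1,\tau\}$. These are stopping times, and the explorer acts at the steps $\sigma\le h<\tau$. Write $G_h=\hat V_h-V_h\in[0,M]$ and $A_h=V_h-Q_h\ge0$.

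At an explorer step, (1) gives
$$G_h+A_h\le\hat q_h-Q_h\le\mathbb P_hG_{h+1}+4\kappa Mb_h.$$
Telescoping and using $G_\tau(s_\tau)\le MS_k$ yields
$$\mathbb E_k[G_\sigma(s_\sigma)+c_k\mid L_k]\le\rho\,\mathbb E_k[Y_k\mid L_k].$$
When $L_k=0$ we have $\sigma=1$, so Lemma A.1 and $p_k=u_k^{-2}$ give the first part of (2). The second part follows because $c_k=0$ unless $J_k=1$.

At every step we also have
$$|V_h-A_h-r_h-\mathbb P_hV_{h+1}|\le\kappa Hb_h.$$
Telescope over $h<\tau$, using $A_h=0$ at exploiter steps and $V_\tau(s_\tau)\le HS_k$. This gives the first part of (3). Telescoping over $\sigma\le h<\tau$, with $V_\sigma\le H$ and nonnegative rewards, gives the second. $\square$

### A.2 Annealing

**Lemma A.3.** *Suppose there are events $\mathcal E_k$, determined before $L_k$ is drawn, such that $\Pr(\mathcal E_k^c)\le K^{-3}$, episode $k$ is accurate on $\mathcal E_k$, and $\sum_k\mathbf 1_{\mathcal E_k}S_k\le n$ surely. Put $\nu=Hn/\Gamma$ and $U=(\mathbb Eu_{K+1}^2)^{1/2}$. Let $\gamma=1$ for two-point delays and $\gamma=H$ for geometric delays. Then*
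$$\mathrm{Reg}(K)\lesssim\Gamma(U+\nu U^2),\qquad U^2\lesssim\rho\sqrt\gamma+\rho\nu U.\tag{4}$$
*For two-point delays, also $U^3\lesssim U+HK/\Gamma$.*

*Proof.* Non-scout steps have unit weight, so Lemma C.1 gives $\sum_kW_k^2\le2dH^2\iota$. By Cauchy–Schwarz, any random variables $g_k\ge0$ satisfy
$$\mathbb E\sum_kg_k\,4\kappa HW_k\le6\Gamma\Big(\frac1K\,\mathbb E\sum_kg_k^2\Big)^{1/2}.\tag{5}$$
The choice $p_k=u_k^{-2}$ and the monotonicity of $u_k$ give
$$\mathbb E\sum_k(u_k^2I_k)^2\le KU^2,\qquad \mathbb E\sum_k(u_kJ_k)^2\le\gamma K.\tag{6}$$

On $\mathcal E_k$, Lemma A.2 bounds the conditional regret of episode $k$ by $\mathbb E_k[u_k^2I_kY_k+Y_k+c_k]$. By (5), (6) and $\sum_kc_k\le\Gamma u_{K+1}$, the three terms contribute at most $6\Gamma U+HnU^2$, $6\Gamma+Hn$ and $\Gamma U$ in total. The events $\mathcal E_k^c$ contribute at most $H$. Since $U\ge1$, the regret bound follows.

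Next, $c_k\le H^2\le\Gamma$. Hence $u_k\le k$ and
$$u_{k+1}^2-u_k^2\le3u_kc_k/\Gamma,\qquad u_{k+1}^3-u_k^3\le7u_k^2c_k/\Gamma.$$
Sum over $k$ and take expectations. The events $\mathcal E_k^c$ contribute at most $3$ and $7$, respectively. Using (2), (5) and (6) in the first sum gives
$$U^2\le4+3\rho(6\sqrt\gamma+\nu U).$$
For two-point delays, $J_k=I_k$ and $\mathbb E\sum_ku_k^2I_k=K$. Using (3), (5) and (6) in the second sum gives
$$U^3\le\mathbb Eu_{K+1}^3\le8+7\big(HK/\Gamma+\tfrac32U\big).\qquad\square$$

### A.3 Accuracy and completion of the proofs

Define the seminorm
$$N_h^k(v)=\Big\|\sum_{i<k}\omega_h^i\phi_h^i\big[v(s_{h+1}^i)-\mathbb P_hv(s_h^i,a_h^i)\big]\Big\|_{(\Lambda_h^k)^{-1}}\le2K\|v\|_\infty.$$
The ridge error is this noise term plus the regularization bias. For $v:\mathcal S\to[0,1]$ and $t\ge1$, Assumption 3.1 therefore gives
$$|P_h^kv-\mathbb P_hv|\le(N_h^k(v)+\sqrt d)\,b_h^k,\qquad |T_h^k(tv)-\mathbb T_h(tv)|\le t(N_h^k(v)+2\sqrt d)\,b_h^k.\tag{7}$$

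The functions $V_h^k/H$ and $V_h^\star/H$ belong to the classes of Lemma C.2 with $A=0$. The functions $\hat V_h^k/M$ and $Z_h^k$ belong to the class with general $A$. In all cases we may take $B=2(K+\sqrt d+\kappa)$.

Put $\iota'=\iota+\log\kappa$. These classes have $1/K$-nets of log-size $O(d\iota')$ and $O(d^2\iota')$, respectively, independently of $\beta$. Apply Lemma C.1 to each net element, with features and noise both multiplied by $\sqrt{\omega_h^i}$. With probability at least $1-K^{-3}/3$, for all $k,h$,
$$N_h^k(V_{h+1}^k/H)+N_h^k(V_{h+1}^\star/H)\lesssim\sqrt{d\iota'},\qquad N_h^k(\hat V_{h+1}^k/M)\lesssim d\sqrt{\iota'}.\tag{8}$$
The implied constants do not depend on $C$, and $\iota'\lesssim\iota+\log C$.

*Proof of Theorem 5.1.* For $\kappa=Cd\sqrt\iota$ with $C$ large, (7) and (8) imply (1). Apply Lemma A.3 with $n=0$, taking $\mathcal E_k$ to be accuracy of episode $k$. It gives $\mathrm{Reg}(K)\lesssim\Gamma\sqrt\rho\,\gamma^{1/4}$, which is the claim. $\square$

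**Lemma A.4.** *In the setting of Theorem 5.2, with probability at least $1-K^{-3}$, all episodes are accurate and the scout acts in at most $n_0=O(d^5H^2\iota^2)$ of them.*

*Proof.* **Concentration.** Call the sample $(i,h)$ *admissible* if it is a scout step, or if $\mathbb P_hZ_{h+1}^i+\kappa b_h^i\le1/(3d)$ at $(s_h^i,a_h^i)$. This is decided before $s_{h+1}^i$ is drawn.

For a fixed $D:\mathcal S\to[0,1]$, put $D_i=\min\{D,3Z_{h+1}^i\}$ and
$$x_i=\sqrt{\omega_h^i}\,\phi_h^i,\qquad \zeta_i=\mathbf 1\{\text{admissible}\}\sqrt{\omega_h^i}\,\big[D_i(s_{h+1}^i)-\mathbb P_hD_i(s_h^i,a_h^i)\big].$$
Scout samples and inadmissible samples have $|\zeta_i|\le d^{-1/2}$. The others have conditional variance at most $\mathbb P_hD_i\le1/d$ and width at most $1/(d\kappa)$. Thus Lemma C.3 applies.

Apply it over a $1/K$-net of the functions $v$ and $[v-V_{h+1}^\star/M]_0^1$, where $v$ ranges over the class with general $A$. The net has log-size $O(d^2\iota')$, and $D\mapsto D_i$ is 1-Lipschitz. For large $C$, with probability at least $1-K^{-3}/3$,
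$$\Big\|\sum_{i<k}x_i\zeta_i\Big\|_{(\Lambda_h^k)^{-1}}\lesssim\sqrt{d\iota'}\quad\text{for all such }D\text{ and all }k,h.\tag{9}$$

**Accuracy.** Assume (8) and (9). By induction forward in $k$ and backward in $h$, we prove (1) together with
$$\kappa b_h^k\le z_h^k-\mathbb P_hZ_{h+1}^k\le3\kappa b_h^k,\tag{10}$$
$$Z_h^k\le3Z_h^i,\qquad 0\le(\hat V_h^k-V_h^\star)/M\le3Z_h^i\qquad\text{for all }i<k.\tag{11}$$
Statement (11) is trivial at step $H+1$. By (10) for earlier episodes and the scout's trigger, all earlier samples are admissible.

Let $D$ be $Z_{h+1}^k$ or $(\hat V_{h+1}^k-V_{h+1}^\star)/M$. By (11) at step $h+1$, we have $D_i=D$ for all $i<k$. Hence (9) gives $N_h^k(D)\lesssim\sqrt{d\iota'}$. The triangle inequality, (8) and $M\ge H$ give the same bound for $\hat V_{h+1}^k/M$. For large $C$, (7) now yields (1) and (10) at step $h$.

For (11) at step $h$, the lower bound follows from $\hat q_h^k\ge Q_h^\star$. The upper bounds are trivial where $Z_h^i=1$. Elsewhere $Z_h^i=\max_az_h^i$, and since $b_h^k\le b_h^i$,
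$$\max\{z_h^k,\ (\hat q_h^k-Q_h^\star)/M\}\le3\mathbb P_hZ_{h+1}^i+3\kappa b_h^i\le3z_h^i.$$
Maximizing over actions closes the induction.

**Counting.** The scout takes over when $Z_h>1/(3d)$. By (10), each of its steps satisfies $Z_h\le\mathbb P_hZ_{h+1}+3\kappa b_h$.

Suppose it acts in $n$ episodes. Its weights are $1/d$, so Lemma C.1 and Cauchy–Schwarz bound the sum of its widths by $dH\sqrt{2n\iota}$. The terms $\mathbb P_hZ_{h+1}-Z_{h+1}(s_{h+1})$, listed along scout steps, are martingale differences bounded by $1$. Apply Azuma's inequality with a union bound over the number of steps. With probability at least $1-K^{-3}/3$, their sum is $O(\sqrt{nH\iota})$. Telescoping gives
$$\frac n{3d}\le3\kappa dH\sqrt{2n\iota}+O(\sqrt{nH\iota}),$$
so $n\lesssim d^5H^2\iota^2$. $\square$

*Proof of Theorem 5.2.* Let $\mathcal E_k$ be the event that episode $k$ is accurate and at most $n_0$ earlier episodes used the scout. Lemma A.3 applies with $n=n_0+1$. The hypotheses give $\chi\ge1$ and
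$$\nu\lesssim d^4H\iota/\sqrt K\le\chi^{-1/2}.$$
If $\chi=\beta/(H\sqrt d)$, then $\rho\le\chi$, and (4) gives $U\lesssim\sqrt\rho+\rho\nu\lesssim\sqrt\chi$. Otherwise the cubic bound gives $U\lesssim1+(HK/\Gamma)^{1/3}\lesssim\sqrt\chi$. In both cases, (4) yields $\mathrm{Reg}(K)\lesssim\Gamma\sqrt\chi\lesssim\iota R(\beta)$. $\square$

## B Proof of Theorem 5.3

We hide a good action behind costly decoys. The exploiter never tries it, and the explorer tries it only after exhausting the decoys. Set
$$m=\lfloor d/2\rfloor,\qquad \eta=\sqrt{d\chi/K},\qquad \Delta=\chi H\sqrt d\,\eta,\qquad \epsilon=\sqrt d\,\eta/16.$$
Since $\chi\ge1$, its definition gives $\Delta\le\min\{1,\beta\eta\}$, $\eta^2\le1/(dH^2)$ and $\epsilon\le1/(16H)$. Moreover,
$$K\epsilon H=\Theta(R(\beta)/H),\qquad m\Delta/\eta^2=\Theta(R(\beta)/H).\tag{12}$$

Let $e_1,\dots,e_m,f_0,f_1,\dots$ be distinct coordinate vectors. We use three kinds of action:

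- $m$ *decoys*, with features $e_i$;
- two *twins*, with features $\frac12f_0\pm\frac\eta2f_1$;
- one *hidden action*, last in the order, with feature $\frac12f_0+\frac\eta4f_2$.

An absorbing state $s_+$ has feature $f_3$ and reward $1$. Recall that regret is the expected sum of the gaps $V_h^\star-Q_h^\star$ of the actions played.

**Lemma B.1.** *Suppose the hidden action has not yet been played at step $h$, and the twins have total weight $n$ there. Then every ridge fit gives the hidden action the average of the twins' fitted values. If $n\le12/\eta^2$, its width is at most the average of their widths. If $n>12/\eta^2$, its width is at most $\eta$.*

*Proof.* No sample involves $f_2$, so its fitted coefficient is zero. This proves the first claim.

Now use the inner product given by $\Lambda^{-1}$, in which $f_2$ is a unit vector orthogonal to $f_0$. Write $\eta f_1=tf_0+f^\perp$ with $f^\perp$ orthogonal to $f_0$. For $n\le12/\eta^2$, Cauchy–Schwarz gives
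$$\|f^\perp\|\ge\frac{f_1^\top f^\perp}{\sqrt{f_1^\top\Lambda f_1}}=\frac{\eta}{\sqrt{1+n\eta^2/4}}\ge\frac\eta2.$$
The twins have widths $\frac12\sqrt{(1\pm t)^2\|f_0\|^2+\|f^\perp\|^2}$. By convexity in $t$, their average is at least $\frac12\sqrt{\|f_0\|^2+\eta^2/4}$, which is the hidden action's width.

For $n>12/\eta^2$, let $\bar\phi$ be the weighted mean of the twin samples. Since $\Lambda\succeq n\bar\phi\bar\phi^\top$, its width is at most $\eta/\sqrt{12}$. Its Euclidean distance from the hidden feature is at most $\eta\sqrt5/4$. These two bounds sum to less than $\eta$. $\square$

*Proof of (a).* There are two states, the initial state $x$ and $s_+$. All the actions above are available at $x$. For $h\le H_0=\lfloor H/2\rfloor$, put
$$\theta_h=2\Delta f_0+f_3,\qquad \mu_h=\Big(2f_0+\sum_ie_i\Big)\delta_x+\frac{\sqrt d}4f_2(\delta_{s_+}-\delta_x)+f_3\delta_{s_+}.$$
Thus decoys pay $0$, and the other actions pay $\Delta$. The agent stays at $x$, except that the hidden action moves to $s_+$ with probability $\epsilon$. For $h>H_0$, put $\theta_h=f_3$ and delete the $f_2$ term from $\mu_h$. Assumption 3.1 holds because $\|\int v\,d\mu_h\|^2\le m+5+d/4\le d$.

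Fix $h\le H_0$ and consider the first play of the hidden action at $(x,h)$, if there is one. By Lemma B.1 and the tie rule, the exploiter did not choose it, and $n>12/\eta^2$.

Suppose the explorer chose it, and write $v=\hat V_{h+1}(x)\le M\le\beta/2$. All twin samples have target $\Delta+v$. Let $w_0$ be the coefficient of $f_0$. Minimizing out the coefficient of $f_1$ leaves the ridge objective
$$w_0^2+c\,(w_0/2-\Delta-v)^2\qquad\text{for some }c\ge0.$$
So the hidden action's fitted value $w_0/2$ is at most $\Delta+v$, and its score is at most $v+2\beta\eta$.

A decoy of total weight $n_i$ has score
$$\frac{n_i}{1+n_i}v+\frac{\beta}{\sqrt{1+n_i}}\ge v+\frac{\beta}{2\sqrt{1+n_i}}.\tag{13}$$
Hence every decoy satisfies $1+n_i\ge1/(16\eta^2)$, and has been played at least $1/(32\eta^2)$ times. The same argument covers the scout, since $Mz$ is the explorer's score with zero rewards.

From $x$, any policy avoids $s_+$ with probability at least $1/2$, and then earns nothing after step $H_0$. Therefore $V_{h+1}^\star(s_+)-V_{h+1}^\star(x)\ge H/4$. Every action other than the hidden one has gap at least $\epsilon H/4$, and every decoy has gap at least $\Delta$.

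Let $K_h\le K$ count the visits to $(x,h)$. Whether or not the hidden action is ever played there, the gaps at step $h$ sum to at least
$$\frac{K_h}K\min\Big\{\frac{K\epsilon H}4,\ \frac{m\Delta}{32\eta^2}\Big\}.$$
Since $\mathbb EK_h\ge K/2$, summing over $h\le H_0$ and using (12) proves (a). $\square$

*Proof of (b).* Use the same MDP with $\eta=\epsilon=0$ and $\Delta=\min\{1,\beta\sqrt{d/K}\}$. All non-decoys now have feature $f_0/2$, whose width after $n$ plays is $(4+n)^{-1/2}$.

Fix $h\le H_0$. If non-decoys are played more than $K/2$ times, their score at the last such play is at most $v+2\beta\sqrt{d/K}$. By (13), each decoy then has $1+n_i\ge K/(16d)$, so $n_i\ge K/(32d)$. In either case decoys are played $\Omega(K)$ times at step $h$. The regret is therefore $\Omega(HK\Delta)$. $\square$

*Proof of (c).* We place the decoys one step later. At the initial state $x$, the twins lead to a state $y'$. The hidden action leads to $s_+$ with probability $\epsilon$, and to $y'$ otherwise. A further action, *go*, has feature $\frac12(f_0+f_4)$ and leads to a state $y$.

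Both $y$ and $y'$ offer an action with feature $f_5$ and reward $\Delta$, and $y$ also offers the decoys. These actions lead to an absorbing state $s_-$ with feature $f_6$. Unused action slots repeat the first action of their state. Formally, at every step $\theta=\Delta f_5+f_3$ and
$$\mu=2f_0\delta_{y'}+2f_4(\delta_y-\delta_{y'})+\frac{\sqrt d}4f_2(\delta_{s_+}-\delta_{y'})+\Big(f_5+f_6+\sum_ie_i\Big)\delta_{s_-}+f_3\delta_{s_+}.$$
Assumption 3.1 holds because $m+23+d/4\le d$.

Consider the first play of the hidden action. Lemma B.1 again forces $n>12/\eta^2$. So the hidden action at step 1, $f_5$ at step 2 and $f_6$ at later steps all have width at most $\eta$. Suppose some decoy has $1+n_i\le1/(64\eta^2)$. We show that *go* scores at least as well as the hidden action under both $\hat q$ and $q$, which contradicts the tie rule.

For $\hat q$, put $v=\hat V_3(s_-)\le(H-2)\beta\eta$. The condition on $K$ says $3\kappa H\eta\le1$, so $v+4\beta\eta\le M$. With (13), this gives
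$$\hat V_2(y)\ge v+4\beta\eta,\qquad \hat V_2(y')\le v+2\beta\eta.$$
The step-1 targets are fitted exactly by
$$\mathbf w=2\hat V_2(y')f_0+2\big(\hat V_2(y)-\hat V_2(y')\big)f_4,\qquad \|\mathbf w\|\le2M\le\beta.$$
The ridge fit thus differs from $\phi^\top\mathbf w$ by at most $\beta b_1$. Hence
$$\hat q_1(\text{go})\ge\hat V_2(y)\ge\hat V_2(y')+2\beta\eta\ge\hat q_1(\text{hidden}).$$

For $q$, note that $V_2(y)\ge V_2(y')\ge0$, since $y$ offers every feature that $y'$ does. Minimizing out the coefficients of $f_1$ and $f_4$ shows that $w_0/2$ is a convex combination of $0$, $V_2(y)$ and $V_2(y')$. The fitted coefficient of $f_4$ is a nonnegative multiple of $V_2(y)-w_0/2\ge0$. Therefore $q_1(\text{go})\ge q_1(\text{hidden})$.

It follows that either the hidden action is never played, or every decoy is played at least $1/(128\eta^2)$ times. In the first case each episode loses at least $\epsilon(H-1-\Delta)\ge\epsilon H/2$. In the second, each decoy play loses $\Delta$. Equation (12) completes the proof. $\square$

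## C Auxiliary Lemmas

In Lemmas C.1 and C.3, the vectors $x_i\in\mathbb R^d$ are predictable with $\|x_i\|\le1$, and the $\zeta_i$ are martingale differences with $|\zeta_i|\le1$. Put
$$\Lambda_k=I+\sum_{i<k}x_ix_i^\top,\qquad \ell_i=\|x_i\|_{\Lambda_i^{-1}},\qquad \xi_k=\sum_{i<k}x_i\zeta_i,\qquad X_k=\|\xi_k\|_{\Lambda_k^{-1}}^2.$$

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Lemma 11 and Theorem 1). *We have $\sum_{i\le K}\ell_i^2\le2d\iota$. With probability at least $1-\delta$, $X_k\le d\iota+2\log(1/\delta)$ for all $k\le K$.*

**Lemma C.2** (Jin et al., 2020, Lemma D.6, followed by clipping). *Fix $t\in[0,1]$. The functions $s\mapsto[\max_a(\phi^\top\mathbf w+\|\phi\|_A)]_0^t$, with $\|\mathbf w\|\le B$ and $0\preceq A\preceq B^2I$, have an $\varepsilon$-net in the supremum norm of log-size at most*
$$d\log(1+4B/\varepsilon)+d^2\log(1+8\sqrt dB^2/\varepsilon^2).$$
*If $A=0$, the first term suffices.*

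The last lemma uses the recursion method of Dani et al. (2008). Like the Bernstein bound of Zhou & Gu (2022), it benefits from small widths.

**Lemma C.3.** *Suppose that each $i$ predictably satisfies one of two conditions: (i) $|\zeta_i|\le d^{-1/2}$; (ii) $\zeta_i$ has conditional variance at most $1/d$, and $\ell_i\le1/(d\kappa)$. If $\bar X:=2d\iota+\frac4d\log(1/\delta)\le\kappa^2$, then with probability at least $1-\delta$, $X_k\le\bar X$ for all $k\le K$.*

*Proof.* Let $y_i=x_i^\top\Lambda_i^{-1}\xi_i$, so that $|y_i|\le\ell_i\sqrt{X_i}$. The Sherman–Morrison formula gives
$$X_{i+1}-X_i=\frac{\zeta_i^2\ell_i^2}{1+\ell_i^2}+\Psi_i,\qquad \Psi_i=\frac{2\zeta_iy_i-y_i^2}{1+\ell_i^2}.$$
With $t_i=dy_i/(2+2\ell_i^2)$, we have $\frac d4\Psi_i\le t_i\zeta_i-t_i^2/d$.

As long as $X_i\le\kappa^2$, the conditional expectation of $e^{t_i\zeta_i}$ is at most $e^{t_i^2/d}$. In case (i) this is Hoeffding's lemma. In case (ii) we have $|t_i|\le1/2$, and the bound follows from $e^x\le1+x+x^2$ for $|x|\le1$.

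Thus $\exp(\frac d4\sum_{i<k}\Psi_i)$, stopped when $X_k$ first exceeds $\bar X$, is a nonnegative supermartingale starting at $1$. If it stops by time $K$, then $\sum_i\ell_i^2\le2d\iota$ forces its value to exceed $1/\delta$. By Markov's inequality, this has probability at most $\delta$. $\square$
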